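# Sufficiency and secrecy of compositional discriminant analysis when the model is wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional discriminant analysis uses a normalizing flow to split an observation into a likelihood function over $D$ classes and a residual. The first part is meant to hold all the evidence, and the second none. This has been established under the assumption that the flow maps the classes exactly onto normal distributions with a shared covariance. For most data no such flow exists. We show that maximum likelihood produces the split without this assumption. Any network that finds class information in the residual, with advantage $a$, can be wired into additional affine coupling layers that raise the expected log-likelihood by essentially $a^2/\pi$. Hence the best flows of almost every size defeat all networks of a given size, even if they model the data poorly. If the likelihood of a flow is within $\varepsilon$ nats of the best attainable value, then every test has $a^2\le\pi\varepsilon/4$. This is Pinsker's inequality with the divergence replaced by its excess over the minimum. The constant is optimal, and does not depend on the data, the dimension or the number of classes. As an application, we recover the true posterior probabilities from unlabelled outputs of the trained flow.

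## 1. Introduction

In forensic science and biometrics, a system is expected to report the weight of the evidence and to leave the prior and the decision to someone else (Good, 1985). Such a report should be calibrated. It should also be sufficient, meaning that no evidence in the observation is lost. Privacy applications add a third requirement, secrecy: what remains once the evidence is removed should reveal nothing about the class.

Van Leeuwen and Brümmer (2013) described the normal distributions that a calibrated log-likelihood-ratio can have. Noé et al. (2025) extended this to any number of classes, using the isometric-log-ratio transformed likelihood function (ILRL). They then took these distributions as the base of a normalizing flow. In the resulting *compositional discriminant analysis* (CDA), the first $D-1$ coordinates are reported as the ILRL, and the others form a residual. With two classes, releasing only the residual has been used to hide a speaker attribute (Noé et al., 2022).

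The justification is conditional. If the flow sends every class exactly onto its base distribution, the first coordinates are the true ILRL and the residual is independent of the class. Noé et al. (2025, Section 5.1.2) point out that this presupposes a suitable diffeomorphism. The restriction is severe. A diffeomorphism leaves likelihood functions unchanged, so the true ILRL must already be exactly normal, however large the flow is. Identifiability theorems for related models likewise assume that the model generated the data (Khemakhem et al., 2020; Sorrenson et al., 2020).

There are reasons to expect failure without this assumption. Class information can remain in the nuisance coordinates of invertible networks (Jacobsen et al., 2019), and it accounts for only a small part of the likelihood (Fetaya et al., 2020). Methods that guarantee erasure take other routes, such as giving the class to the encoder (Balunović et al., 2022) or restricting to linear adversaries (Belrose et al., 2023).

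We prove that the likelihood alone enforces sufficiency and secrecy, on arbitrary data. Section 2 defines the model and the measure of leakage. Section 3 treats flows of finite size, and Section 4 flows close to the best attainable likelihood. Section 5 returns to calibration. Proofs are in the appendices.

The contributions are the following:

- We convert any network that detects leakage into a gain of log-likelihood, using affine coupling layers that contain four copies of it (Theorem 1). The best flows of all but polynomially many sizes are therefore safe against networks of a given size (Corollary 2).
- We prove a Pinsker inequality for the misspecified model, with the optimal constant $\pi/4$ (Theorem 3). It gives sufficiency and secrecy against all tests (Corollary 4).
- We show that a regression which uses no labels turns the discriminant components into the true posterior probabilities (Theorem 5).

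## 2. From calibrated likelihood functions to misspecified flows

Let $X\in\mathbb R^d$ be an observation and $Y\in\{1,\dots,D\}$ its class, with $\alpha_i=\mathbb P(Y=i)>0$. Put $k=D-1$ and $n=d-k$. We assume throughout that $n\ge3$. This can be arranged by appending independent noise coordinates to $X$, which does not change the evidence. We write $\gamma$ for the standard normal distribution in any dimension, and $\varphi,\Phi$ for its one-dimensional density and distribution function.

### 2.1 Compositional discriminant analysis

A *CDA* is a pair $(T,m)$, where $T$ is a $C^1$ diffeomorphism of $\mathbb R^d$ and $m_1,\dots,m_D$ are affinely independent points of $\mathbb R^k\times\{0\}$. It models $T(X)$, given $Y=i$, as $\mathcal N(m_i,I)$. Both $T$ and $m$ are learned. We write
$$Z=T(X)=(L,R)\in\mathbb R^k\times\mathbb R^n$$
for the discriminant components and the residual. We always assume $\mathbb E|Z|^2<\infty$.

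This is the model of Noé et al. (2025) in whitened coordinates. Indeed, the ILRL of the distributions $\mathcal N(m_i,I)$ is an invertible affine function of $L$. Taking that function as the new coordinate gives their base distributions, and learning $m$ amounts to learning their covariance matrix $\Sigma$. Up to a rigid motion, the same base is used by Izmailov et al. (2020) and Ardizzone et al. (2020).

Maximizing the expected log-likelihood means minimizing the *risk*
$$\mathcal E(T,m)=\sum_i\alpha_i\,D_{KL}\big(\operatorname{law}(Z\mid Y=i)\,\big\|\,\mathcal N(m_i,I)\big).$$

### 2.2 Measuring what the residual reveals

Let $\xi\sim\gamma$ in $\mathbb R^n$ be independent of $(X,Y)$. The intended property of the CDA is that $(Y,L,R)$ has the same distribution as $(Y,L,\xi)$. In that case $L$ is sufficient and $R$ is independent of $Y$.

A *test* is a Borel function $h:\mathbb R^d\to[0,1]$. Its advantage in class $i$ and its overall advantage are
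$$a_i(h)=\mathbb E\big[h(L,R)-h(L,\xi)\mid Y=i\big],\qquad \operatorname{Adv}(h)=\Big(\sum_i\alpha_i\,a_i(h)^2\Big)^{1/2}.$$

Two consequences of the Cauchy–Schwarz inequality explain this quantity. If a classifier answers $i$ with probability $h_i(L,R)$, then replacing the residual by noise changes its accuracy by
$$\big|\mathbb E\,h_Y(L,R)-\mathbb E\,h_Y(L,\xi)\big|\le\sqrt D\,\max_i\operatorname{Adv}(h_i).\tag{1}$$
If an adversary $h$ sees only the residual, then for every set $A$ of classes,
$$\big|\operatorname{Cov}\big(h(R),1_{Y\in A}\big)\big|=\big|\operatorname{Cov}\big(a_Y(h),1_{Y\in A}\big)\big|\le\tfrac12\operatorname{Adv}(h).\tag{2}$$

The chain rule for the divergence and Pinsker's inequality give
$$\operatorname{Adv}(h)^2\le\tfrac12\,\mathcal E(T,m).\tag{3}$$
This is the quantitative form of the existing guarantee. It forces the advantage to zero only if the risk can be driven to zero.

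**Example.** Let $X\sim\gamma$, and let $Y\in\{-1,1\}$ equal the sign of $X_d$ with probability $(1+\delta)/2$ given $X$. The true log-likelihood-ratio takes only two values. The computation in Appendix C shows that, for $0<\delta\le1/2$, every CDA has risk at least
$$\frac{\delta^2}2-\frac{\delta^2}{\pi(1-\delta^2)}>0.$$
Label noise alone therefore keeps the right-hand side of (3) away from zero.

## 3. From tests to likelihood

We want to bound the advantage by how much the risk can still be decreased. Draxler et al. (2024) used the improvement from one more coupling block as a convergence criterion for unconditional flows, and showed that it vanishes only at the normal distribution. Like other universality results (Teshima et al., 2020; Koehler et al., 2021), theirs concerns a single distribution and a target that can be reached. Here one map must serve all classes without seeing the label, and the target cannot be reached.

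### 3.1 Appending layers

An *affine coupling layer* (Dinh et al., 2017) updates one coordinate by
$$z_j\leftarrow e^{s(z_{-j})}z_j+t(z_{-j}),$$
where the conditioners $s,t$ are $C^1$ functions of the other coordinates. A *block* $\Psi$ is a finite composition of such layers and of invertible affine maps, with at most linear growth and bounded $\log|\det\nabla\Psi|$. The *gain* from replacing $(T,m)$ by the CDA $(\Psi\circ T,m')$ is the increase in expected log-likelihood,
$$G(\Psi,m')=\mathbb E\Big[\tfrac12|Z-m_Y|^2-\tfrac12|\Psi(Z)-m'_Y|^2+\log|\det\nabla\Psi(Z)|\Big].\tag{4}$$
When the risk is finite, $G$ is its decrease.

A *network* is a circuit of real constants, sums, products and activation functions from a fixed list. We require the list to contain the exponential and a $C^1$ step. It must also contain the truncated normal distribution functions $F_M$ of Appendix A, their inverses, and the logarithms of the derivatives of both. The *size* of a network is its number of gates. The size of a flow counts its layers, the gates of its conditioners, and the coefficients of its affine maps on the coordinates where they act.

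**Theorem 1.** *Consider any distribution of $(X,Y)$ and any CDA, and put $v=\max\{2,\mathbb E(R_1^2+R_2^2)\}$. Let $h$ be a $C^1$, $\Lambda$-Lipschitz test computed by a network of size $S$, and let $0<\eta\le1$. There are a block $\Psi$ and means $m'$ such that*
$$G(\Psi,m')\ \ge\ \frac1\pi\operatorname{Adv}(h)^2-\eta.$$
*The block has $O(d)$ layers and size*
$$4S+O\big(d+D^2+\log(2+\Lambda)+v/\eta\big),$$
*with absolute implied constants.*

So a successful attack on the residual always yields a flow with a higher likelihood. The gain does not depend on the dimension, the number of classes or the quality of the fit. The Lipschitz constant enters only through its logarithm, so tests that read very fine details are covered.

The idea is to run a Monte Carlo test (Dwass, 1957) reversibly. One residual coordinate is turned into a coin. The coin decides which of two candidates is the true residual, the other being a normal decoy. The block then reorders the two sides of the coin according to the values of $h$ on the candidates.

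These operations preserve $\gamma$, so they cost no likelihood, whatever the data are. On the data, however, the coin ends with mean $\sqrt{2/\pi}\,a_i(h)$ in class $i$. Giving the base distributions these means gains half their mean square. Finally, the $D$ new means still span only $D-1$ dimensions, so a rigid motion returns them to the discriminant subspace.

Turning distinguishers into predictors or compressors goes back to Yao (1982). We also use the uncomputation of Bennett (1973), and we store digits of one coordinate in another as Koehler et al. (2021) do.

### 3.2 Flows of finite size

Let $\mathcal E_s$ be the infimum of the risk over CDAs whose flow consists of affine coupling layers and affine maps and has size at most $s$.

**Corollary 2.** *Suppose $\mathcal E_{s_0}\le K$ with $K\ge1$. Fix $S$, $\Lambda$ and $0<\eta\le1$. For all sizes $s\ge s_0$ except at most*
$$O\Big(\frac K\eta\Big(S+d+D^2+\log(2+\Lambda)+\frac K\eta\Big)\Big)$$
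*of them, the following holds. Every CDA of size at most $s$ with risk at most $\mathcal E_s+\eta$ satisfies*
$$\operatorname{Adv}(h)^2\le3\pi\eta$$
*for all $C^1$, $\Lambda$-Lipschitz tests of size at most $S$.*

The counting argument, given in Appendix B, is the one that Błasiok et al. (2024) used to derive multicalibration from loss minimization.

For instance, suppose that $\mathbb E|X|^2\le d$ and that $X$ contains independent additive noise $\mathcal N(0,\sigma^2I)$. The identity flow with small means allows $K=1+d\log(1/\sigma)$. The corollary then applies at some size polynomial in $d$, $D$, $S$, $\log(2+\Lambda)$, $\log(1/\sigma)$ and $1/\eta$. A flow of that size need not be a good density model.

## 4. The distribution of the residual

We now allow all tests. Define the *remaining gain* of a CDA as
$$\varepsilon=\sup_{\Psi,\,m'}G(\Psi,m').$$
It is at most the excess risk $\mathcal E(T,m)-\inf\mathcal E$, where the infimum is over any family of flows that contains $T$ and is closed under appending blocks. All diffeomorphisms form such a family, and so do all compositions of affine coupling layers and affine maps.

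**Theorem 3.** *For every distribution of $(X,Y)$, every CDA and every test $h$,*
$$\operatorname{Adv}(h)^2\le\frac\pi4\,\varepsilon.$$
*The constant $\pi/4$ cannot be decreased, even if $\varepsilon$ is replaced by the excess risk over all diffeomorphisms.*

Compared with (3), the part of the risk that no flow can remove has disappeared from the bound. The exact price is a factor $\pi/2$. The proof uses the block of Theorem 1 with many decoys, so that the coin becomes the normal score of the rank of the true residual.

**Corollary 4.** *For every set $A$ of classes,*
$$\mathbb E\big|\mathbb P(Y\in A\mid X)-\mathbb P(Y\in A\mid L)\big|\le\sqrt{2\pi\varepsilon},\tag{5}$$
$$\mathbb E\big|\mathbb P(Y\in A\mid R)-\mathbb P(Y\in A)\big|\le\tfrac12\sqrt{\pi\varepsilon}.\tag{6}$$
*Moreover,*
$$d_{TV}\big((Y,L,R),(Y,L,\xi)\big)\le\tfrac12\sqrt{\pi D\varepsilon}.\tag{7}$$
*In (7), $D$ cannot be replaced by any quantity that is $o(D/\log D)$.*

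Inequality (5) is sufficiency. Along any sequence of flows that approaches the best likelihood, the best decisions based on $L$ become as good as those based on $X$, for every bounded loss. The discrimination loss $I(X;Y)-I(L;Y)$ also tends to zero, by uniform continuity of the entropy on the simplex.

Inequality (6) is secrecy. It also covers the protected observation $T^{-1}(l_0,R)$, for a fixed $l_0$, against an adversary who knows the flow and has unlimited computing power.

**Remark.** On two concentric circles, Noé et al. (2025) observed a loss of discrimination, which they attributed to the flow being a diffeomorphism. Corollary 4 shows that, with three residual coordinates, no obstruction of this kind persists as the likelihood approaches its supremum.

## 5. Application: calibration without labels

Sufficiency says that the true posterior is nearly a function of $L$. It does not say that this function is the one the CDA reports. We show that the correct function can be read from the pooled distribution of $L$.

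Fix a class $i$. Let $\lambda_i$ be the affine function on $\mathbb R^k$ with $\lambda_i(m_j)=1_{i=j}$. Its gradient is $u_i/\Delta_i$, where $u_i$ is a unit vector and $\Delta_i$ is the distance from $m_i$ to the affine hull of the other means. For an independent $\nu\sim\mathcal N(0,1)$ and $0<t\le1$, define a noisy input and a synthetic label:
$$L^t=L+t\nu u_i,\qquad \widetilde Y_i=\lambda_i(L)-\frac{\nu}{t\Delta_i}.$$
Neither involves $Y$. Regressing $\widetilde Y_i$ on $L^t$ is Tweedie's formula (Efron, 2011) in the denoising form of Vincent (2011). That formula normally requires $L$ to be normal within each class, which we do not assume.

**Theorem 5.** *There is an absolute constant $C$ such that every CDA with $\varepsilon\le1$ satisfies*
$$\mathbb E\Big|\mathbb P(Y=i\mid X)-\mathbb E\big[\widetilde Y_i\mid L^t\big]\Big|\le C\big(t+\sqrt\varepsilon\big)+\frac{3\sqrt\varepsilon}{t\Delta_i}.$$
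*For $\varepsilon>0$ and $t=\varepsilon^{1/4}$, the error is $O\big((1+1/\Delta_i)\,\varepsilon^{1/4}\big)$.*

Once the flow is trained, a regression in $D-1$ variables on unlabelled data thus recovers the true posterior. Dividing the true posterior by the prior gives the calibrated likelihood function.

Theorem 5 also gives the reference distribution of Noé et al. (2025) a role in evaluation. Let $q_i(L)$ be the posterior reported by the CDA. If the pooled outputs follow the reference mixture $\sum_j\alpha_j\mathcal N(m_j,I)$, then
$$\mathbb E[\widetilde Y_i\mid L^t]=\mathbb E[q_i(L)\mid L^t].\tag{8}$$
Since $q_i$ is Lipschitz, the reported posterior is then within $O(\varepsilon^{1/4})$ of the true one in mean absolute error, with a constant depending only on $m$. For a well-trained flow, matching the reference distribution is therefore a sufficient condition for calibration, and this condition involves no labels.

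## 6. Conclusion and perspectives

The separation of evidence from residual in the CDA does not require the classes to be normal in any coordinates. It follows from likelihood maximization, because class information in the residual can be moved at no cost to a coordinate where the base distribution rewards it. This gives a guarantee for affine coupling flows of finite size, a sharp Pinsker inequality under misspecification, and a way to recover calibrated likelihood functions without further labels.

Our results concern the expected likelihood. The blocks we construct may have large weights, and we do not show that gradient descent finds them or bound the error due to a finite training set. A version of Theorem 1 for well-conditioned layers would be a useful next step. It would also be interesting to treat objectives that weight the generative and discriminative terms differently, as in Ardizzone et al. (2020).

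## Appendix A. The ranking block and the proof of Theorem 1

Let $J\ge2$ be a power of two, and let $(t_0,\dots,t_{J-1})\in[0,1]^J$. Draw $\theta$ and $U$ independently and uniformly in $[0,1]$. Sort the bits $1_{t_a\ge\theta}$ increasingly, breaking ties uniformly at random, and let $\varrho\in\{0,\dots,J-1\}$ be the rank of entry $0$. Define
$$\Gamma_J(t_0,\dots,t_{J-1})=\mathbb E\,\Phi^{-1}\Big(\frac{\varrho+U}J\Big).$$
This function is bounded. It is Lipschitz, because changing $t_a$ by $\delta$ changes its bit with probability at most $\delta$. Directly from the definition,
$$\Gamma_2(t_0,t_1)=\sqrt{2/\pi}\,(t_0-t_1).$$

**Lemma 6.** *Let $h$ be a $C^1$, $\Lambda$-Lipschitz test and let $\omega:\mathbb R^k\to[0,1]$ be $C^1$. With independent copies $\xi^1,\dots,\xi^{J-1}$ of $\xi$, put*
$$\mu_i=\mathbb E\big[\omega(L)\,\Gamma_J\big(h(L,R),h(L,\xi^1),\dots,h(L,\xi^{J-1})\big)\mid Y=i\big].$$
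*For every $\eta>0$ there are a block and means with gain at least $\frac12\mathbb E\mu_Y^2-\eta$.*

**Proof.** We first build an ideal block, which uses discontinuous conditioners and nonlinear maps of single coordinates. It leaves $l$ unchanged. Both idealizations are removed at the end.

### Quantile coordinates

For $M\ge1$, fix an increasing $C^2$ diffeomorphism $F=F_M$ of $\mathbb R$ such that
$$F(r)=\frac{\Phi(r)-\Phi(-M)}{2\Phi(M)-1}\quad\text{on }[-M,M],$$
with $\varphi(M+1)\le F'\le1$ everywhere and $F'=1$ outside $[-M-1,M+1]$. Then, for an absolute constant $C$,
$$|F(r)|\le|r|+1,\qquad|F^{-1}(x)|\le|x|+M+1,\qquad|\log F'|\le CM^2.\tag{9}$$

### Interval exchanges

Suppose that $[0,1)$ is cut into intervals, numbered from $0$, which are rearranged by translations $b_0,b_1,\dots$. Let $\iota(x)$ be the number of the interval containing $x$, and $\iota'(x)$ the number of the interval whose image contains $x$. If another coordinate $x_2$ lies in $[0,1)$, the three coupling layers
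$$x_2\leftarrow x_2+\iota(x),\qquad x\leftarrow x+b_{\lfloor x_2\rfloor},\qquad x_2\leftarrow x_2-\iota'(x)\tag{10}$$
rearrange $x$ and restore $x_2$. The intervals and translations may depend on all coordinates other than $x$ and $x_2$. Addition modulo $1$ is the case of two intervals.

### The ideal block

Let $N$ be a power of two. Draw the parameters $c,\theta,\theta'\in[0,1)$ and $c^0,\dots,c^{J-1}\in[0,1)^{n-2}$ independently and uniformly. We describe the block on inputs $(l,r)$ with $r$ in the box $[-M,M)^n$.

**Step 1.** Put $x_j=F(r_j)$ for all $j$.

**Step 2.** For $j=1$ and then $j=2$, apply the two layers
$$x_3\leftarrow\frac{x_3+\lfloor Nx_j\rfloor}N,\qquad x_j\leftarrow Nx_j-\lfloor Nx_3\rfloor.$$
Together they form a volume-preserving bijection $B$ of $[0,1)^n$, which moves the leading base-$N$ digits of $x_1$ and $x_2$ into $x_3$. Write $w=(x_3,\dots,x_n)$ and
$$Q(w)=F^{-1}\big(B^{-1}(\tfrac12,\tfrac12,w)\big),$$
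with $F^{-1}$ applied coordinatewise. At this point $Q(w)=\hat r$, where $\hat r$ is obtained from $r$ by rounding $F(r_1)$ and $F(r_2)$ to the midpoints of their cells of length $1/N$.

**Step 3.** Add $c$ to $x_1$ modulo $1$. Call $a_*=\lfloor Jx_1\rfloor$ the coin.

**Step 4.** Add $c^{a_*}$ to $w$ modulo $1$, one coordinate at a time.

**Step 5.** For $a=0,\dots,J-1$, form the bit
$$\beta_a=1_{\omega(l)\ge\theta'}\cdot1\big[h\big(l,Q(w-c^a\bmod1)\big)\ge\theta\big].$$
Rearrange the intervals $[a/J,(a+1)/J)$ of the coordinate $x_1$ in increasing order of $\beta_a$, keeping the order of ties.

**Step 6.** Output $r'_j=F^{-1}(x_j)$ for all $j$.

Steps 3 to 5 are instances of (10). In particular, the bits of Step 5 read neither $x_1$ nor $x_2$.

We write all comparisons and integer parts using the step $\chi=1_{[0,\infty)}$. An integer part with $2^b$ possible values takes $b$ such steps, by binary search. This defines the block on all of $\mathbb R^d$. In Steps 2 to 5, each additive term is then a polynomial in the outputs of $\chi$, so it is bounded independently of $M$ and of the random parameters. The scale factors of these layers are constants with product $1$.

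### The gain of the ideal block

Give the first residual coordinate the mean $\mu_i$ in class $i$, and keep the other means. The integrand in (4) becomes
$$g=\tfrac12|r|^2-\tfrac12|r'-\mu_ye_1|^2+\sum_j\log F'(r_j)-\sum_j\log F'(r'_j).\tag{11}$$

If $r$ is outside the box, (9) gives $|r'|\le C'(M+|r|)$, and hence $|g|\le C'|r|^2$, with constants $C'$ independent of $M$ and of the random parameters. Since $\mathbb E|R|^2<\infty$, these inputs contribute $o(1)$ as $M\to\infty$.

If $r$ is in the box, then so is $r'$. There $F'$ is proportional to $\varphi$, so
$$g=\mu_y\,r'_1-\tfrac12\mu_y^2.\tag{12}$$

Fix such an input and average over the random parameters. After Step 3, the coin $a_*$ and the position of $x_1$ inside its interval are independent and uniform. In Step 5, candidate $a_*$ is $\hat r$.

Given $a_*$ and $c^{a_*}$, the other arguments of $Q$ are independent and uniform. Because $B$ preserves volume, the other candidates are independent copies of $\hat\xi_M$, the rounding of a normal vector $\xi_M$ conditioned on the box. The true candidate sits at a uniform position, so keeping the order of ties is equivalent to breaking them at random. If $\omega(l)<\theta'$, then $x_1$ stays uniform and $r_1'$ has mean zero. Thus the average of $r_1'$ is
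$$\omega(l)\,\mathbb E\,\Gamma_{J,M}\big(h(l,\hat r),h(l,\hat\xi_M^1),\dots,h(l,\hat\xi_M^{J-1})\big),\tag{13}$$
where $\Gamma_{J,M}$ is defined like $\Gamma_J$, with $F^{-1}$ in place of $\Phi^{-1}$.

To control the rounding, take $M_0\ge1$ with $N\varphi(M_0+1)\ge1$, and let $M\ge M_0+1$. A coordinate in $[-M_0,M_0]$ is moved by at most $1/(2N\varphi(M_0+1))$. By Markov's inequality, for both $R$ and $\xi_M$, rounding changes $h$ in mean absolute value by at most
$$\rho=\frac v{M_0^2}+\frac{\Lambda}{N\varphi(M_0+1)}.$$

As $M\to\infty$, we have $\Gamma_{J,M}\to\Gamma_J$ uniformly and $\xi_M\to\xi$ in total variation. By (12) and (13), the expectation of $g$ over the data and the parameters is therefore at least
$$\tfrac12\mathbb E\mu_Y^2-C_J\,\rho-o(1),$$
where $C_J$ depends only on $J$.

Choose $M_0$ and then $N$ so that $C_J\rho\le\eta/4$. Then choose $M$ large. Finally, fix values of the random parameters for which the expectation over the data is at least its average. This gives $\mathbb Eg\ge\frac12\mathbb E\mu_Y^2-\eta/2$.

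### Removing the idealizations

Replace $\chi(x)$ by $\chi_0(x/\tau)$, where the $C^1$ step $\chi_0:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. All layers become $C^1$ diffeomorphisms. Steps 2 to 5 still have total Jacobian determinant $1$, so (11) is still the integrand of (4).

For each fixed input, induction over the gates shows that every gate takes its ideal value once $\tau$ is small enough. The additive terms stay bounded uniformly in $\tau$. By dominated convergence, the gain tends to $\mathbb Eg$. Fix $\tau$ so that at most $\eta/4$ is lost.

It remains to express Steps 1 and 6 by coupling layers. We adapt the padding construction of Huang et al. (2020). Let $f$ be $F$ or $F^{-1}$, let $\bar f=f^{-1}$, and let $y$ be a residual coordinate other than the coordinate $x$ to be transformed. Apply successively
$$y\leftarrow f(x)+\delta y,\qquad x\leftarrow\frac{x-\bar f(y)}{\delta\,\bar f'(y)},\qquad(x,y)\leftarrow(y,-x).\tag{14}$$

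As $\delta\downarrow0$, this map tends locally uniformly to $(x,y)\mapsto(f(x),y)$. Its Jacobian determinant is $1/\bar f'(f(x)+\delta y)$, which tends locally uniformly to $f'(x)$. Since $f$ is bi-Lipschitz, the growth is linear and the log-determinant is bounded, uniformly in $\delta\le1$. By dominated convergence, a small $\delta$ loses at most another $\eta/4$.

The new means $(m_i,\mu_i)\in\mathbb R^{k+1}$ are affinely independent, because their projections $m_i$ are. A rigid motion of $\mathbb R^{k+1}$ maps their affine hull onto $\mathbb R^k\times\{0\}$. Applying it to both the output and the means leaves the gain unchanged and gives a CDA. ∎

### Proof of Theorem 1

Take $J=2$ and $\omega=1$ in Lemma 6. Then $\mu_i=\sqrt{2/\pi}\,a_i(h)$, so $\frac12\mathbb E\mu_Y^2=\operatorname{Adv}(h)^2/\pi$.

In the construction we can take $M_0^2=O(v/\eta)$ and $\log N=O(\log(2+\Lambda)+v/\eta)$. There are $O(d)$ layers. The test appears only in the last two layers of Step 5, twice in each. The other gates number $O(d+\log N)$, and the rigid motion has $O(D^2)$ coefficients. ∎

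## Appendix B. Flows of finite size

We use the entropy inequality
$$\mathbb E_Pf\le D_{KL}(P\|Q)+\log\mathbb E_Qe^f.\tag{15}$$
Applied in each class, it shows that a finite risk implies $\mathbb E|Z|^2<\infty$ and
$$\tfrac14\mathbb E(R_1^2+R_2^2)\le\mathcal E(T,m)+\log2.$$
The CDAs in Corollary 2 therefore have $v=O(K)$. For all of them, the block of Theorem 1 has size at most a common integer
$$b=O\big(S+d+D^2+\log(2+\Lambda)+K/\eta\big).$$

The sequence $\mathcal E_s$ is nonincreasing and nonnegative, so
$$\sum_{s\ge s_0}(\mathcal E_s-\mathcal E_{s+b})\le bK.$$
Hence $\mathcal E_s-\mathcal E_{s+b}\le\eta$ for all but at most $bK/\eta$ sizes. At such a size, a block of size at most $b$ gains at most $2\eta$. Theorem 1 then gives $\operatorname{Adv}(h)^2/\pi\le3\eta$. ∎

## Appendix C. The distribution of the residual

### The inequality of Theorem 3

Lemma 6 gives $\frac12\mathbb E\mu_Y^2\le\varepsilon$. This extends to all Borel $h$ and $\omega$ with values in $[0,1]$. Indeed, we may approximate $h$ by smooth Lipschitz tests in $L^1$ of the sum of the laws of $(L,R)$ and $(L,\xi)$, and approximate $\omega$ in $L^1$ of the law of $L$. The $\mu_i$ converge because $\Gamma_J$ is bounded and Lipschitz.

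Since $\operatorname{Adv}$ is convex and $h=\int_0^11_{h\ge\theta}\,d\theta$, it suffices to treat $h$ with values in $\{0,1\}$. Put $p=p(l)=\mathbb E\,h(l,\xi)$. The number $H$ of decoys with value $1$ is binomial with parameters $J-1$ and $p$.

If $h(l,r)=1$, then given $H$ the variable $(\varrho+U)/J$ is uniform on the top fraction $(H+1)/J$ of $[0,1]$. If $h(l,r)=0$, it is uniform on the bottom fraction $(J-H)/J$. Let $\psi_1\ge0\ge\psi_0$ be the corresponding expectations of $\Gamma_J$.

If entry $0$ were itself a decoy, its rank would be uniform. So $p\psi_1+(1-p)\psi_0=0$, and
$$\mathbb E\,\Gamma_J\big(h(l,r),h(l,\xi^1),\dots\big)=\kappa_J(p)\,\big(h(l,r)-p\big),\qquad\kappa_J=\psi_1-\psi_0.$$

For $0<p<1$, put $s=\Phi^{-1}(1-p)$. The law of large numbers and Fatou's lemma give
$$\liminf_{J\to\infty}\kappa_J(p)\ge\frac{\varphi(s)}p+\frac{\varphi(s)}{1-p}=\frac{\varphi(s)}{p(1-p)}\ge\sqrt{\frac8\pi}.$$
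The last inequality holds because
$$4p(1-p)=\mathbb P\big(\max(|\xi_1|,|\xi_2|)>|s|\big)\le\mathbb P(\xi_1^2+\xi_2^2>s^2)=e^{-s^2/2}.$$
For $p\in\{0,1\}$, $\kappa_J(p)$ is the mean of $\Phi^{-1}$ over $[1-1/J,1]$, which tends to infinity.

Choose $\omega(l)=\min\{1,\sqrt{8/\pi}/\kappa_J(p(l))\}$. Then $\omega\kappa_J\to\sqrt{8/\pi}$ boundedly, so $\mu_i\to\sqrt{8/\pi}\,a_i(h)$. This yields $\frac4\pi\operatorname{Adv}(h)^2\le\varepsilon$. ∎

### The inequalities of Corollary 4

Put $P_A(L)=\mathbb P(Y\in A\mid L)$. Let $h(Z)$ be the indicator of the event $\mathbb P(Y\in A\mid X)>P_A(L)$, which is a function of $Z$ because $T$ is invertible. The left-hand side of (5) equals $2\,\mathbb E[(1_{Y\in A}-P_A(L))\,h(L,R)]$. The same expression with $\xi$ in place of $R$ is zero. Subtracting, the left-hand side of (5) equals
$$2\sum_{i\in A}\alpha_i\,a_i\big((1-P_A)h\big)-2\sum_{i\notin A}\alpha_i\,a_i(P_Ah).$$
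By Theorem 3 and the Cauchy–Schwarz inequality, this is at most
$$\Big(\sqrt{\mathbb P(Y\in A)}+\sqrt{\mathbb P(Y\notin A)}\Big)\sqrt{\pi\varepsilon}\le\sqrt{2\pi\varepsilon}.$$

The left-hand side of (6) is twice the supremum of the covariance in (2). The left-hand side of (7) is the supremum of the left-hand side of (1) over all families of tests $h_i$, and (1) holds for any such family. Both bounds follow from Theorem 3. ∎

### Optimality

In both examples below, $X\sim\gamma$, the flow $T$ is the identity, and $Y$ depends on $X$ only through $X_d$. The means $m_i$ are arbitrarily close to $0$.

Let $(T',m')$ be any CDA of finite risk, and put $Z'=T'(X)$. Translating $Z'$ and $m'$ together, we may assume $\mathbb Em'_Y=0$. With $V=\mathbb E[m'_Y\mid X]$, the decrease in risk is
$$\mathbb E\langle Z',V\rangle-\tfrac12\mathbb E|m'_Y|^2-D_{KL}(\operatorname{law}Z'\,\|\,\gamma),\tag{16}$$
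up to the arbitrarily small term $\frac12\mathbb E|m_Y|^2$.

**The constant $\pi/4$.** Take the example of Section 2.2 and $h=1_{x_d>0}$, so that $\operatorname{Adv}(h)^2=\delta^2/4$. Write $m'_{\pm1}=\pm su$ with $s\ge0$ and $|u|=1$. Then $\langle Z',V\rangle\le\delta s\,|\langle Z',u\rangle|$. By (15), the quantity (16) is at most
$$\log\big(2\Phi(\delta s)\big)-\tfrac12(1-\delta^2)s^2\le\sqrt{\tfrac2\pi}\,\delta s-\tfrac12(1-\delta^2)s^2\le\frac{\delta^2}{\pi(1-\delta^2)}.$$
The ratio of $\operatorname{Adv}(h)^2$ to this bound tends to $\pi/4$ as $\delta\to0$. This completes the proof of Theorem 3.

The risk of the identity flow is at least $I(X;Y)\ge\delta^2/2$. This gives the lower bound claimed in Section 2.2.

**The dependence on $D$.** Let $D$ be a power of two. Let $W=W(X_d)\in\{-1,1\}^D$ be uniform on the $D-1$ nonconstant rows of a Sylvester–Hadamard matrix and their negatives. Set $\mathbb P(Y=i\mid X)=(1+W_i)/D$. Then $Y$ is uniform, and the distance in (7) is $1/2$.

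By Parseval's identity, $(D-1)\,\mathbb E|V|^2=\mathbb E|m'_Y|^2$. Apply (15), conditionally on $W$, to the function $(D-1)\langle z,V\rangle$. Since $I(Z';W)\le\log(2D)$, we get
$$\mathbb E\langle Z',V\rangle\le\frac{D_{KL}(\operatorname{law}Z'\,\|\,\gamma)+\log(2D)}{D-1}+\frac{D-1}2\,\mathbb E|V|^2.$$
So (16) is at most $\log(2D)/(D-1)$. This completes the proof of Corollary 4. ∎

## Appendix D. Calibration without labels

Write $P=\mathbb P(Y=i\mid X)$ and $u=u_i$. The letter $C$ denotes absolute constants.

### A little noise loses little evidence

Halving $R_1$ gains $\frac38\mathbb ER_1^2-\log2$. This is at most $\varepsilon\le1$, so $\mathbb ER_1^2\le5$.

Consider the CDA with discriminant components $L'=L+\sigma tR_1u$, and with the same residual and means. Choose $\sigma=\pm1$ so that $\sigma\,\mathbb E[R_1\langle u,L-m_Y\rangle]\le0$. This change loses at most $5t^2/2$ in log-likelihood, so the new remaining gain is at most $\varepsilon+5t^2/2$.

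Apply (5) to both CDAs. There are functions $f_0,f_1$ with values in $[0,1]$ such that
$$\mathbb E|P-f_0(L)|+\mathbb E|P-f_1(L')|\le C(t+\sqrt\varepsilon).$$
Now apply Theorem 3 to the test $|f_0(l)-f_1(l+\sigma tr_1u)|$. This gives $\mathbb E|f_0(L)-f_1(L^t)|\le C(t+\sqrt\varepsilon)$, and hence a bound of the same form for $\mathbb E|P-f_1(L^t)|$. Since $\mathbb P(Y=i\mid L^t)=\mathbb E[P\mid L^t]$,
$$\mathbb E\big|P-\mathbb P(Y=i\mid L^t)\big|\le2\,\mathbb E|P-f_1(L^t)|\le C(t+\sqrt\varepsilon).\tag{17}$$

### Tweedie's formula holds approximately

Let $f:\mathbb R^k\to[-1,1]$ be smooth and compactly supported, and put $\psi(l)=\mathbb Ef(l+t\nu u)$. Gaussian integration by parts gives $\partial_u\psi(l)=\mathbb E[\nu f(l+t\nu u)]/t$, so $|\partial_u\psi|\le1/t$.

For $|s|\le t/2$, consider the map $l\mapsto l+s\psi(l)u$. After a rotation it changes a single coordinate, with derivative in $[1/2,3/2]$. It is therefore a limit of blocks of the form (14), with the other discriminant coordinates as parameters. By the same dominated convergence argument, its gain is at most $\varepsilon$.

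Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$sA-\frac{3s^2}{2t^2}\le\varepsilon,\qquad A=\mathbb E\big[\partial_u\psi(L)-\psi(L)\langle u,L-m_Y\rangle\big].$$
Taking $s=\pm t\sqrt\varepsilon/2$, or letting $s\to0$ if $\varepsilon=0$, gives $|A|\le3\sqrt\varepsilon/t$.

By the definition of $\lambda_i$, we have $\langle u,L-m_Y\rangle=\Delta_i(\lambda_i(L)-1_{Y=i})$. Hence
$$A=\Delta_i\,\mathbb E\big[f(L^t)\,(1_{Y=i}-\widetilde Y_i)\big].$$
Taking the supremum over $f$,
$$\mathbb E\big|\mathbb P(Y=i\mid L^t)-\mathbb E[\widetilde Y_i\mid L^t]\big|\le\frac{3\sqrt\varepsilon}{t\Delta_i}.$$
Together with (17), this proves Theorem 5.

Finally, suppose that $L$ follows the reference mixture, and draw a new label from $q(L)$. Given that this label is $j$, the distribution of $L$ is $\mathcal N(m_j,I)$. For the new label, $A=0$ by Gaussian integration by parts. The pair $(L^t,\widetilde Y_i)$ does not depend on which label is used, so (8) follows. ∎
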